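# The Exact Threshold of Gradient-Type Methods for Finite Minimax Problems with Gaussian Tensor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of minimizing $\max_{i\le l,\,j\le n}(\mathcal A^ix^{m-1}-|x|-b^i)_j$. The order $m\ge3$ and the number $l$ are fixed, the tensors have independent standard Gaussian entries, the entries of the $b^i$ are i.i.d. and bounded, and $n\to\infty$. On each sphere centered at the origin, we find a sharp threshold for methods that access the tensors through tensor-vector products. It is the value of a convex stochastic control problem. An incremental gradient method comes within $\varepsilon$ of it with $O(\log n)$ products, and no method with $\delta(\varepsilon)n$ products improves on it by $\varepsilon$, except with exponentially small probability. We also settle the unconstrained problem for these budgets, apart from at most one value of $l$ for each $m$. For $l\le2$, the method finds a ray along which the objective tends to $-\infty$. For $l\ge6$, the threshold is finite, although for large $m$ the objective is unbounded below with high probability.

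**Key Words:** finite minimax problem; tensor structure; conjugate gradient method; query complexity; stochastic control

## 1. Introduction

Many models in design, approximation and nonlinear programming lead to the finite minimax problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j}f_j(x).\tag{1.1}$$

A standard approach [1] replaces $F$ by the exponential penalty function $t\ln\sum_j\exp(f_j/t)$ and drives $t$ to zero. In [2], this is combined with the Fletcher–Reeves method. In [3], Hao, Du and Chen combine it with a three-term conjugate gradient method. They also introduce the finite minimax problem with tensor structure, whose objective is

$$F(x)=\max_{1\le i\le l,\ 1\le j\le n}\big(\mathcal A^ix^{m-1}-|x|-b^i\big)_j .\tag{1.2}$$

Here $\mathcal A^i$ is a tensor of order $m$ and dimension $n$, $(\mathcal A^ix^{m-1})_j=\sum a^i_{jj_2\dots j_m}x_{j_2}\cdots x_{j_m}$, and $|x|$ is taken componentwise.

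The theory in [3] concerns stationarity. Since (1.2) is nonconvex, this does not determine the value reached, and the two methods compared in [3, Table 3.2] do stop at different values. The authors suggest looking for further conjugate gradient methods. We therefore ask which value the best method of this kind can reach, and we answer the question for large Gaussian tensors.

Put $p=m-1$ and $M=ln$. Stack the tensors into $\mathcal A\in\mathbb R^M\otimes(\mathbb R^n)^{\otimes p}$ and the vectors $b^i$ into $b\in\mathbb R^M$. Let $h(x)=\mathcal Ax^p\in\mathbb R^M$, with Jacobian $J(x)$. A *product* is the vector obtained by contracting all but one of the indices of $\mathcal A$ with chosen vectors. Thus $h(x)$ costs one product, $J(x)^Ty$ costs $p$, and the value and gradient of the smoothed objective of [3] together cost $m$.

A *method* knows $b$, chooses products adaptively, and returns a point. It may be randomized and may do unlimited computation. Smoothing conjugate gradient and quasi-Newton methods are methods in this sense, whatever their line search, restart and smoothing rules.

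Related questions have been studied for other random objectives. For one Gaussian polynomial, Subag [4] introduced algorithms with orthogonal increments. In [5, 6], this idea was developed into incremental message passing and linked to stochastic control. In [7], Huang and Sellke proved, for even models, that the resulting value is optimal among algorithms that are Lipschitz in the data. In [8], a bounded number of steps of a gradient span method is shown to produce asymptotically deterministic values.

For proportionally many *linear* functions, incremental algorithms and their control descriptions appear in [9, 10], and a threshold for Lipschitz algorithms has been announced by Huang, Sellke and Sun. The closest work to ours is that of Montanari and Subag, who consider proportionally many Gaussian polynomials with the *least-squares* objective. They give an algorithm in [11] and prove its optimality among Lipschitz algorithms in [12].

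These results do not treat the maximum of proportionally many nonlinear polynomials. Moreover, the Lipschitz lower bounds cover iterative methods with stable update rules and a number of steps independent of $n$. Our lower bound needs no stability and allows a number of steps proportional to $n$. The two classes are not comparable, since a Lipschitz algorithm may read the whole tensor.

Under assumptions (A1) and (A2) below, we prove the following.

* On the sphere $\|x\|^p=\rho$, a number $\kappa(\rho)$ given by a convex program is the threshold. It is reached within $\varepsilon$ with $O(\log n)$ products, and it cannot be beaten by $\varepsilon$ with $\delta n$ products (Theorem 2.1).
* Without the constraint, the sign of a number $\kappa_\infty=\kappa_\infty(m,l)$ decides the outcome. If $\kappa_\infty<0$, a ray of unbounded descent can be found. If $\kappa_\infty>0$, the threshold is $\min_\rho\kappa(\rho)$ (Theorem 2.2).
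* For every $m\ge3$, $\kappa_\infty<0$ when $l\le2$ and $\kappa_\infty>0$ when $l\ge6$. For fixed $l\ge6$ and large $m$, the threshold is finite although the infimum of $F$ is $-\infty$ with high probability (Section 3).

Our algorithm builds on the incremental ideas of [4–6, 9, 10]. We use Gaussian conditioning in the manner of [13]; lower bounds for adaptive matrix-vector products appear in [14]. Our lower bound combines a union bound over the coordinates of the output in the explored subspace with weights built from the dual of the control problem.

Section 2 defines the threshold and proves both bounds. Section 3 derives explicit consequences, and Section 4 contains concluding remarks.

## 2. The threshold and a method that attains it

We make the following assumptions.

**(A1)** The integers $m\ge3$ and $l\ge1$ are fixed, and the entries of $\mathcal A$ are independent $N(0,1)$ variables.

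**(A2)** The entries of $b$ are independent copies of a bounded random variable $\beta$, and are independent of $\mathcal A$.

Write $\langle y,z\rangle_M=y^Tz/M$ and $\|y\|_M=\|y\|/\sqrt M$. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. We use standard facts on nets, concentration and Gaussian matrices from [15]. In particular, a net argument bounds the spectral norm of $\mathcal A$ by $C\sqrt n$ with probability at least $1-e^{-n}$. On this event, for $\|x\|,\|x'\|\le2$,

$$\|h(x)\|+\|J(x)\|\le C\sqrt n,\qquad\|J(x)-J(x')\|\le C\sqrt n\,\|x-x'\|.\tag{2.1}$$

### 2.1. The control problem

Let $\xi(q)=q^p$. Let $B$ be a standard Brownian motion on $[0,1]$ independent of $\beta$, and let $\mathcal F_q$ be generated by $\beta$ and $(B_s)_{s\le q}$. A *control* is a pair of progressively measurable processes $(a,c)$ such that

$$l\int_q^1\mathbb E(a_s^2+c_s^2)\,ds\le1-q\qquad\text{for all }q\in[0,1].\tag{2.2}$$

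Put

$$G=\int_0^1\sqrt{\xi'}\,dB,\qquad U=\int_0^1\sqrt{\xi'}\,a\,dB+\int_0^1\sqrt{\xi''}\,c\,dq .$$

Then $G$ is standard Gaussian. The set $\mathcal U$ of all such $U$ is convex and weakly compact in $L^2$, because it is a bounded linear image of a closed bounded convex subset of a Hilbert space. For $\rho\ge0$, define

$$\kappa(\rho)=\min_{U\in\mathcal U}\operatorname{ess\,sup}\big(\rho(G+U)-\beta\big),\qquad\kappa_\infty=\min_{U\in\mathcal U}\operatorname{ess\,sup}(G+U).\tag{2.3}$$

The minima exist because the essential supremum is weakly lower semicontinuous.

For $Y\in L^2(\mathcal F_1)$, let

$$Y_q=\mathbb E[Y\mid\mathcal F_q],\qquad r(q)=\mathbb EY_q^2,\qquad\varphi=r\xi'.$$

Martingale representation gives $dY_q=\psi_q\,dB_q$. Hence $r'=\mathbb E\psi^2$, and $\varphi$ is absolutely continuous and nondecreasing, with $\varphi(0)=0$. Let $\theta\ge0$ be the square root of the right derivative of the greatest convex minorant of $\varphi$. Define

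$$\Lambda(Y)=\mathbb E[YG]-\frac1{\sqrt l}\int_0^1\theta\,dq .\tag{2.4}$$

**Lemma 2.1** (i) Let $\eta\ge0$ and let $\nu$ be a measure on $[0,1)$. Suppose that, for all $q$,

$$\int_{[0,q]}\sigma^2d\nu\le\varphi(q)+\eta^2,\qquad\int_{[q,1)}\tau^2d\nu\le1-q.$$

Then $\int|\sigma\tau|\,d\nu\le\int_0^1\theta\,dq+\eta$.

(ii) $\Lambda(Y)=\min_{U\in\mathcal U}\mathbb E[Y(G+U)]$.

**Proof.** Almost everywhere on the set where $\varphi$ equals its minorant, $\varphi'=\theta^2$. On each complementary interval $(q_-,q_+)$, $\theta$ is a positive constant and $\varphi(q_+)-\varphi(q)\le\theta^2(q_+-q)$, with equality at $q=q_-$. With the convention $0/0=0$, it follows that

$$\int_0^1\frac{\varphi'}{\theta}=\int_0^1\theta,\qquad\int_q^1\frac{\varphi'}{\theta^2}\le1-q .\tag{2.5}$$

(i) We may assume $\eta>0$. We have $2|\sigma\tau|\le(\theta+\eta)\tau^2+\sigma^2/(\theta+\eta)$. Since $\theta$ is nondecreasing, integration over level sets gives

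$$\int(\theta+\eta)\tau^2d\nu\le\int_0^1\theta+\eta,\qquad\int\frac{\sigma^2}{\theta+\eta}\,d\nu\le\int_0^1\frac{\varphi'}\theta+\eta .$$

Now use (2.5).

(ii) The Itô isometry gives

$$\mathbb E[YU]=\int_0^1\mathbb E\big[\sqrt{\xi'}\,\psi_qa_q+\sqrt{\xi''}\,Y_qc_q\big]\,dq.$$

Fix $\tau(q)^2=l\,\mathbb E(a_q^2+c_q^2)$ with $\tau\ge0$. Since $\varphi'=\xi'r'+\xi''r$, the Cauchy–Schwarz inequality shows that the least value of this integral is $-l^{-1/2}\int\sqrt{\varphi'}\,\tau$. Under (2.2), part (i) gives $\int\sqrt{\varphi'}\,\tau\le\int\theta$. By (2.5), $\tau=\sqrt{\varphi'}/\theta$ is admissible and gives equality. □

Let $\mathcal Y$ be the set of bounded $\mathcal F_1$-measurable $Y\ge0$ with $\mathbb EY=1$.

**Lemma 2.2** The numbers in (2.3) are finite, and

$$\kappa(\rho)=\sup_{Y\in\mathcal Y}\{\rho\Lambda(Y)-\mathbb E[Y\beta]\},\qquad\kappa_\infty=\sup_{Y\in\mathcal Y}\Lambda(Y).$$

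**Proof.** We have $\operatorname{ess\,sup}X=\sup_{Y\in\mathcal Y}\mathbb E[YX]$. The minimax theorem [16] allows minimum and supremum to be exchanged for a separately continuous biaffine function on two convex sets, one of which is compact. Lemma 2.1(ii) then gives the formulas.

For finiteness, use the representation

$$(G-\lambda)_+=\mathbb E(G-\lambda)_++\int_0^1\mathbb P(G>\lambda\mid\mathcal F_q)\sqrt{\xi'}\,dB .\tag{2.6}$$

If $\mathbb P(G>\lambda)\le1/l$, then $a_q=-\mathbb P(G>\lambda\mid\mathcal F_q)$, $c=0$ is a control for which $G+U$ is bounded above. □

### 2.2. A lower bound for all methods

For subspaces $V\subset\mathbb R^n$ and $W\subset\mathbb R^M$, let $\mathcal S(V,W)$ be the span of the tensors $y\otimes u_1\otimes\dots\otimes u_p$ for which at most one of the conditions $y\in W,\ u_1\in V,\dots,u_p\in V$ fails. An elementary tensor with two factors orthogonal to their respective subspaces is orthogonal to $\mathcal S(V,W)$.

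An *exploration* starts from $V_0=\{0\}$ and $W_0=\{0\}$. Its $k$-th step, $1\le k\le N$, has two halves.

1. Choose a unit vector $v_k\perp V_{k-1}$, let $V_k=V_{k-1}+\mathbb Rv_k$, and observe the projection of $\mathcal A$ onto $\mathcal S(V_k,W_{k-1})$.
2. Choose orthonormal $w_{2k-1},w_{2k}\perp W_{k-1}$, add them to form $W_k$, and observe the projection onto $\mathcal S(V_k,W_k)$.

Each choice may depend on $b$, earlier observations and independent randomness. By induction, given the history, the unobserved component of $\mathcal A$ is standard Gaussian on the orthogonal complement of the observed subspace.

Fix a deterministic unit vector $s\in\mathbb R^N$. Put $x_k=\sum_{i\le k}s_iv_i$, $q_k=\sum_{i\le k}s_i^2$ and $\xi_k'=\xi'(q_k)$. For $y\in\mathbb R^M$, define

$$g_k(y)=P_{V_k}^\perp\big[J(x_k)^TP_{W_k}y-J(x_{k-1})^TP_{W_{k-1}}y\big].\tag{2.7}$$

With new independent standard Gaussian variables $\zeta_{ki}$, define

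$$\gamma_k=P_{W_{k-1}}^\perp\big(h(x_k)-h(x_{k-1})\big)+\sqrt{\xi(q_k)-\xi(q_{k-1})}\sum_{i\le2k-2}\zeta_{ki}w_i .\tag{2.8}$$

**Lemma 2.3** On an enlarged probability space there are vectors $\hat g_{ki}$, $i\le2k$, with the following properties.

(i) Given the history up to and including the choice of $v_k$, the vectors $\gamma_k$ and $\hat g_{ki}$ are independent, with laws $N(0,(\xi(q_k)-\xi(q_{k-1}))I_M)$ and $N(0,I_n)$.

(ii) We have $g_k(w_i)=\sqrt{\xi_k'-\xi'_{k-1}}\,P^\perp_{V_k}\hat g_{ki}$ for $i\le2k-2$, and $g_k(w_i)=\sqrt{\xi_k'}\,P^\perp_{V_k}\hat g_{ki}$ for $i=2k-1,2k$.

(iii) We have $h(x_N)=\sum_k\gamma_k+u+\chi$, where

$$y^Tu=\sum_kx_N^Tg_k(y)\qquad\text{for all }y\in\mathbb R^M,\tag{2.9}$$

and $\chi=\sum_i\chi_iw_i$ with independent centered Gaussian $\chi_i$ of variance at most $2$.

**Proof.** Let $d_k=s_kv_k$, and let $\partial_zx^{\otimes p}$ denote the derivative of $x^{\otimes p}$ in the direction $z$. For $y\perp W_{k-1}$, $i\le2k-2$ and $z\perp V_k$, consider the tensors

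$$y\otimes(x_k^{\otimes p}-x_{k-1}^{\otimes p}),\qquad w_i\otimes(\partial_zx_k^{\otimes p}-\partial_zx_{k-1}^{\otimes p}),\qquad w_i\otimes(x_k^{\otimes p}-x_{k-1}^{\otimes p}-\partial_{d_k}x_{k-1}^{\otimes p}).$$

Expand them using $x_k=x_{k-1}+d_k$. Every term has two factors orthogonal to the old subspaces. Hence these tensors are orthogonal to $\mathcal S(V_{k-1},W_{k-1})$, and they lie in $\mathcal S(V_k,W_{k-1})$. The three families are mutually orthogonal, as are tensors with different $i$. Their squared norms are, respectively,

$$(\xi(q_k)-\xi(q_{k-1}))\|y\|^2,\qquad(\xi_k'-\xi'_{k-1})\|z\|^2,$$

and a deterministic number not exceeding $\xi(q_k)-\xi(q_{k-1})$.

For $i=2k-1,2k$, the tensor $w_i\otimes\partial_zx_k^{\otimes p}$ is orthogonal to $\mathcal S(V_k,W_{k-1})$, lies in $\mathcal S(V_k,W_k)$, and has squared norm $\xi_k'\|z\|^2$. Complete each Gaussian vector on $V_k^\perp$ by an independent Gaussian vector on $V_k$; if its variance is zero, draw $\hat g_{ki}$ independently. This proves (i) and (ii).

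For (iii), put $u=\sum_kP_{W_{k-1}}J(x_{k-1})d_k$. The remainder $\chi$ consists of the observations from the third family minus the $\zeta$ terms in (2.8), so it has the stated law. Finally, write $J(x_{k-1})^TP_{W_{k-1}}y$ as a telescoping sum and use $\sum_{k>i}d_k=P_{V_i}^\perp x_N$. This gives (2.9). □

**Lemma 2.4** Let $Y$ be bounded and $\mathcal F_1$-measurable, and let $\varepsilon>0$. There is $\delta>0$ such that the following holds for large $n$. Suppose a method uses at most $\delta n$ products and returns a unit vector $x$. With probability at least $1-e^{-\delta n}$, there is $y\in[\inf Y,\sup Y]^M$ such that $\langle y,\mathbf 1\rangle_M$, $\langle y,b\rangle_M$, $\|y\|_M^2$ are within $\varepsilon$ of $\mathbb EY$, $\mathbb E[Y\beta]$, $\mathbb EY^2$, and

$$\langle y,h(x)\rangle_M\ge\Lambda(Y)-\varepsilon .$$

**Proof.** A product is known once its arguments lie in $V_k$ and $W_k$. So an exploration with $N\le p\delta n+1$ steps simulates the method and ends with $x\in V_N$.

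Fix a small $\eta>0$; the constants $C$ below do not depend on it. Call an event *negligible* if its probability is at most $\exp(C_\eta N-c_\eta n)$ with $c_\eta>0$. The unit sphere of $\mathbb R^N$ has an $\eta$-net of at most $(3/\eta)^N$ points. By (2.1), moving $x$ by $\eta$ changes $\langle y,h(x)\rangle_M$ by at most $C\eta$. It therefore suffices to treat $x=x_N$ for one deterministic $s$, up to negligible events.

*The weights.* At step $k$, draw $M$ Brownian paths $B^j$ on $[q_{k-1},q_k]$ from their conditional law given $\int_{q_{k-1}}^{q_k}\sqrt{\xi'}\,dB^j=(\gamma_k)_j$. By Lemma 2.3(i), the pairs $(b_j,B^j)$ are independent copies of $(\beta,B)$. Their increments after $q_k$ are independent of the history through step $k$. Put

$$y_j=Y(b_j,B^j),\qquad y_j^{(k)}=Y_{q_k}(b_j,B^j).$$

We apply concentration for independent variables and Lemma 2.3(iii). Outside a negligible event, the three averages in the statement are within $\eta$ of their means, and

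$$\Big\langle y,\sum_k\gamma_k\Big\rangle_M\ge\mathbb E[YG]-\eta,\qquad\|y^{(k)}\|_M^2\le r(q_k)+\eta\ \ (k\le N),\qquad\|\chi\|_M\le\eta .$$

We may also assume $\|\sum_k\gamma_k\|_M\le2$, so that $\|u\|_M\le C$ by (2.1).

Given the history through step $k$, the space $W_k$ is fixed, and the entries of $y-y^{(k)}$ are independent, centered and bounded. Hoeffding's inequality on a net of the unit sphere of $W_k$ gives $\|P_{W_k}(y-y^{(k)})\|_M\le\eta$ outside a negligible event. Consequently the vector $(w_i^Ty/\sqrt M)_{i\le2N}$ belongs to the deterministic set

$$\mathcal E=\Big\{\lambda\in\mathbb R^{2N}:\ L_k(\lambda):=\sum_{i\le2k}\lambda_i^2\le r(q_k)+C\eta\ \text{ for all }k\Big\}.$$

*The term $u$.* Fix $\lambda\in\mathcal E$ and put $w=\sum\lambda_iw_i$. By Lemma 2.3,

$$g_k(w)=\sigma_kP^\perp_{V_k}\hat g_k,\qquad\sigma_k^2=\xi_k'L_k-\xi'_{k-1}L_{k-1},$$

where the $\hat g_k$ are independent standard Gaussian vectors. The numbers $v_j^T\hat g_k$, $j\le k$, are also independent and standard Gaussian.

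Let $Z$ be the matrix with columns $P_{V_k}^\perp\hat g_k$. It is an $n\times N$ Gaussian matrix minus $(v_1,\dots,v_N)$ times a triangular $N\times N$ Gaussian matrix. Hence, for small $\delta$, $\|Z\|\le(1+\eta)\sqrt n$ outside a negligible event.

Put $\tau_k=x^TP^\perp_{V_k}\hat g_k/((1+\eta)\sqrt n)$. The columns of $Z$ with index at least $k$ are orthogonal to $x_k$. Therefore

$$\sum_{i\ge k}\tau_i^2\le\|x-x_k\|^2=1-q_k,\qquad\sum_{i\le k}\sigma_i^2=\xi_k'L_k\le\varphi(q_k)+C\eta .$$

Terms with $q_k=1$ have $\tau_k=0$, and terms with equal $q_k$ can be merged by Cauchy–Schwarz. Lemma 2.1(i), with counting measure on the points $q_k$, and (2.9) now give

$$\frac{w^Tu}{\sqrt M}=\frac{1+\eta}{\sqrt l}\sum_k\sigma_k\tau_k\ge-\frac1{\sqrt l}\int_0^1\theta-C\sqrt\eta .$$

Take a union bound over an $\eta$-net of $\mathcal E$. Since $\|u\|_M\le C$, the inequality extends to all $\lambda\in\mathcal E$, with a larger $C$. As $u\in W_N$, it bounds $\langle y,u\rangle_M$ from below. Adding the three terms in Lemma 2.3(iii) gives $\langle y,h(x)\rangle_M\ge\Lambda(Y)-C\sqrt\eta$. Choose first $\eta$ and then $\delta$ small enough. □

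### 2.3. An incremental gradient method

Fix a grid $0=q_0<\dots<q_K=1$, and put $\Gamma_k=\int_{q_{k-1}}^{q_k}\sqrt{\xi'}\,dB$. Consider square-integrable functions $Y^k=Y^k(\beta,\Gamma_1,\dots,\Gamma_k)$, $1\le k\le K$, with $Y^K=0$. Let $\bar Y^k$ be the average of $Y^k$ over $\Gamma_k$. Put

$$\omega_k=l\big(\xi_k'\,\mathbb E(Y^k)^2-\xi'_{k-1}\mathbb E(\bar Y^k)^2\big),\qquad\hat U=\sum_k\big(\xi_k'Y^k-\xi'_{k-1}\bar Y^k\big).$$

We call $(Y^k)$ a *discrete control* with *output* $\hat U$ if

$$\sum_{i\ge k}\omega_i\le1-q_k\qquad(1\le k\le K).\tag{2.10}$$

**Lemma 2.5** Every $U\in\mathcal U$ is an $L^2$ limit of outputs of discrete controls.

**Proof.** Multiplying $(a,c)$ by $(1-\eta)\mathbf 1_{[0,1-\eta]}$ changes $U$ arbitrarily little when $\eta$ is small. After this change, take $K=2^j\ge\eta^{-2}$ and $q_k=k/K$. Then

$$l\int_{q_{k-1}}^1\mathbb E(a^2+c^2)\le1-q_k.\tag{2.11}$$

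Indeed, the left side is zero if $q_{k-1}\ge1-\eta$, and is at most $1-q_{k-1}-\eta^2$ otherwise. Define

$$A_k=\frac1{\xi_k'}\int_{q_{k-1}}^{q_k}\sqrt{\xi'}\,a\,dB,\qquad C_k=\frac1{\xi_k'-\xi_{k-1}'}\,\mathbb E\Big[\int_{q_{k-1}}^{q_k}\sqrt{\xi''}\,c\,dq\ \Big|\ \mathcal F_{q_{k-1}}\Big].$$

Let $\mathcal D_K=\sigma(\beta,\Gamma_1,\dots,\Gamma_K)$ and $Y^k=\mathbb E[A_k+C_k\mid\mathcal D_K]$. Then $\bar Y^k=\mathbb E[C_k\mid\mathcal D_K]$. The Jensen and Cauchy–Schwarz inequalities give

$$\omega_k/l\le\xi_k'\,\mathbb EA_k^2+(\xi_k'-\xi_{k-1}')\,\mathbb EC_k^2\le\int_{q_{k-1}}^{q_k}\mathbb E(a^2+c^2).$$

So (2.11) implies (2.10), and also $Y^K=0$.

The difference $U-\sum_k(\xi_k'A_k+(\xi'_k-\xi'_{k-1})C_k)$ is a sum of martingale differences of total variance $O(1/K)$. Hence $\hat U-\mathbb E[U\mid\mathcal D_K]\to0$ in $L^2$. Since $\mathcal D_K$ increases to $\mathcal F_1$, we get $\hat U\to U$. □

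**Algorithm 2.1**

*Step 0.* Choose a discrete control. Let $x_0=0$, $z_1=(1-\sum_i\omega_i)^{1/2}e_1$, $V_0=\{0\}$, $W_0=\{0\}$ and $k=1$.

*Step 1.* Choose a unit vector $v_k\perp V_{k-1}$ minimizing $|v_k^Tz_k-\sqrt{q_k-q_{k-1}}|$. Let $V_k=V_{k-1}+\mathbb Rv_k$ and $x_k=x_{k-1}+\sqrt{q_k-q_{k-1}}\,v_k$. If $k=K$, return $x_K$.

*Step 2.* Evaluate $h(x_k)$ and form $\gamma_k$ by (2.8). Compute, componentwise,

$$y^k=Y^k(b,\gamma_1,\dots,\gamma_k),\qquad\bar y^{k+1}=\bar Y^{k+1}(b,\gamma_1,\dots,\gamma_k).$$

Extend $W_{k-1}$ to a space $W_k$ of dimension $2k$ containing both vectors.

*Step 3.* Let $z_{k+1}=z_k+g_k(y^k)/n$, with $g_k$ as in (2.7). Increase $k$ by one and go to Step 1.

The algorithm uses $O(K)$ products. In the analysis we regard it as an exploration, completing step $K$ with an arbitrary $W_K$. The symbols $o_P$ and $O_P$ refer to orders in probability as $n\to\infty$.

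**Lemma 2.6** We have $\|h(x_K)-H\|_M=o_P(1)$, where the pairs $(b_j,H_j)$ are independent copies of $(\beta,G+\hat U)$.

**Proof.** Let $D_k=\xi_k'P_{W_k}-\xi_{k-1}'P_{W_{k-1}}$. There are boundedly many vectors $P_{V_k}^\perp\hat g_{ki}/\sqrt n$. They are asymptotically orthonormal and asymptotically orthogonal to $e_1$. By Lemma 2.3(ii), uniformly in $y,y'$,

$$\tfrac1n\,g_k(y)^Tg_{k'}(y')=\mathbf 1_{k=k'}\,y^TD_ky'+o_P(1)\|y\|\|y'\|,\qquad e_1^Tg_k(y)=o_P(\sqrt n)\|y\|.\tag{2.12}$$

Given the history through step $k-1$, the entries of $y^k-\bar y^k$ are independent and centered. Their conditional variances are i.i.d. integrable variables, so the largest is $o_P(n)$. Thus $\|P_{W_{k-1}}(y^k-\bar y^k)\|=o_P(\sqrt n)$. Since $\bar y^k\in W_{k-1}$ for $k\ge2$, and $\xi_0'=0$,

$$D_ky^k=\xi_k'y^k-\xi_{k-1}'\bar y^k+o_P(\sqrt n).\tag{2.13}$$

By (2.12), (2.13) and the law of large numbers, $\|z_k\|^2\to1-\sum_{i\ge k}\omega_i$ in probability. This limit is at least $q_k$ by (2.10).

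We claim that $P_{V_k}z_k=x_k+o_P(1)$. Suppose this holds for $k-1$; there is nothing to assume when $k=1$. The update in Step 3 is orthogonal to $V_{k-1}$, so $P_{V_{k-1}}z_k=x_{k-1}+o_P(1)$. Hence $\|P_{V_{k-1}}^\perp z_k\|^2\ge q_k-q_{k-1}-o_P(1)$. The minimum in Step 1 is therefore $o_P(1)$, which proves the claim.

Since $\|z_K\|\to1=\|x_K\|$, we get $x_K=z_K+o_P(1)$. Substituting this into (2.9) and using (2.12) gives $u=\sum_{k<K}D_ky^k+o_P(\sqrt n)$. Lemma 2.3(iii) and (2.13) finish the proof. □

Lemma 2.6 controls the components in mean square. To control their maximum we add a second phase. Let $T$ be a bounded measurable function, applied componentwise to $b$.

**Algorithm 2.2**

*Step 0.* Choose $\eta,\sigma\in(0,1)$ and run Algorithm 2.1.

*Step 1.* Draw $v$ uniformly from the unit sphere of $V_K^\perp$. Let $x'=\sqrt{1-\sigma^2}\,x_K+\sigma v$.

*Step 2.* Let $R(z)=(h(z)-T(b)-2\eta\mathbf 1)_+$ and $\Psi=\frac12\|R\|_M^2$. Starting from $z=x'$, repeat $z\leftarrow z-\sigma\nabla\Psi(z)$ for $\lceil\sigma^{-4}\ln n\rceil$ iterations.

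*Step 3.* Return $\hat x=z/\|z\|$.

**Lemma 2.7** Let $\sigma$ be sufficiently small in terms of $m$, $l$, $\eta$ and $\sup|T|$ only. Suppose that $\|(G+\hat U-T(\beta))_+\|_{L^2}\le\sigma^5$. Then, with probability tending to one, $h(\hat x)\le T(b)+4\eta\mathbf 1$ and $\|\hat x-x_K\|\le3\sigma$.

**Proof.** Let $x^-=\sqrt{1-\sigma^2}\,x_K$, so that $h(x^-)=(1-\sigma^2)^{p/2}h(x_K)$. As in Lemma 2.3, the component of $h(x')-h(x^-)$ in $W_K^\perp$ is conditionally Gaussian, with covariance at most $p\sigma^2I$. Its component in $W_K$ is $O_P(1)$. For the linear part this holds because $v$ is uniform, and the remainder is Gaussian with bounded variance. A Gaussian variable of variance at most $p\sigma^2$ exceeds $\eta/2$ by an amount whose $L^2$ norm is $o(\sigma^5)$. Lemma 2.6 therefore gives, with high probability,

$$\|(h(x')-T(b)-\eta\mathbf 1)_+\|_M\le3\sigma^5 .\tag{2.14}$$

Next condition on the history, on $v$, and on the projection of $\mathcal A$ onto $\mathcal S(V_K,\mathbb R^M)$. This fixes $J(x^-)$. The restriction of $J(x')-J(x^-)$ to $(V_K+\mathbb Rv)^\perp$ comes from tensors with two factors orthogonal to $V_K$. It thus has independent Gaussian entries of variance $\xi'(1)-\xi'(1-\sigma^2)\ge2\sigma^2$.

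A standard Gaussian vector in $\mathbb R^d$ lies in a given ball of radius $t\sqrt d$ with probability at most $(t\sqrt e)^d$. So, for a fixed unit vector $y$ and large $n$,

$$\mathbb P\big(\|J(x')^Ty\|\le\sigma\sqrt n/5\big)\le e^{-n}.$$

The unit vectors with at most $\sigma M$ nonzero entries have a $\sigma^2$-net of size $\exp(C\sigma\ln(1/\sigma)n)\le e^{n/2}$. By a union bound and (2.1), with high probability,

$$\|J(z)^Ty\|\ge\frac{\sigma\sqrt n}{10}\|y\|\tag{2.15}$$

whenever $\|z-x'\|\le\sigma^2$ and $y$ has at most $\sigma M$ nonzero entries.

In this ball, (2.1) and (2.14) show that the fraction of nonzero entries of $R(z)$ is at most $(3\sigma^5+C\sigma^2)^2/\eta^2\le\sigma$. Since $\nabla\Psi=J^TR/M$, (2.15) gives

$$\frac{\sigma}{10\sqrt l}\|R(z)\|_M\le\|\nabla\Psi(z)\|\le C\|R(z)\|_M .$$

By (2.1), $\nabla\Psi$ is $C$-Lipschitz on $\|z\|\le2$. Each iteration that starts in the ball around $x'$ therefore multiplies $\|R\|_M$ by at most $1-\sigma^3/C$. The total length of the steps is at most $C\sigma\cdot\sigma^5/\sigma^3<\sigma^2$, so by induction the iterates stay in that ball.

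At the end $\|R\|_M\le1/n$, and hence $\|R\|_\infty\le\eta$ for large $n$. Thus $h(z)\le T(b)+3\eta\mathbf 1$. Since $h(\hat x)=\|z\|^{-p}h(z)$ and $|\|z\|-1|\le\sigma^2$, both assertions follow. □

### 2.4. The threshold for the finite minimax problem

The constants below may depend on $m$, $l$, the law of $\beta$, $\varepsilon$ and $\rho$, but not on $n$ or on the competing method.

**Theorem 2.1** Suppose that (A1) and (A2) hold, and let $\rho,\varepsilon>0$.

(i) There is a method that uses at most $C\ln n$ products and, with probability tending to one, returns $x$ with $\|x\|^p=\rho$ and $F(x)\le\kappa(\rho)+\varepsilon$.

(ii) There is $\delta>0$ such that, for large $n$, every method that uses at most $\delta n$ products and returns $x$ with $\|x\|^p=\rho$ satisfies

$$\mathbb P\big(F(x)<\kappa(\rho)-\varepsilon\big)\le e^{-\delta n}.$$

**Proof.** (i) Take $T(\beta)=(\kappa(\rho)+\beta)/\rho$ and $4\eta\rho\le\varepsilon$. Choose $\sigma$ as in Lemma 2.7. By (2.3), some $U\in\mathcal U$ satisfies $G+U\le T(\beta)$. Lemma 2.5 gives a discrete control with $\|\hat U-U\|_{L^2}\le\sigma^5$. Run Algorithm 2.2 and return $x=\rho^{1/p}\hat x$. The term $-|x|$ can only lower $F$.

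(ii) Let $Y\in\mathcal Y$ and $\varepsilon'>0$, and let $x$ be an output of any norm. Apply Lemma 2.4, with a small enough tolerance, to $x/\|x\|$, or to any unit vector if $x=0$. A maximum is at least every weighted average, and we use the weights $y_j/\sum_iy_i$. The weighted average of the terms $|x_j|$ is at most $C\|x\|/\sqrt n$. So, except with exponentially small probability,

$$F(x)\ge\|x\|^p\Lambda(Y)-\mathbb E[Y\beta]-\varepsilon'(1+\|x\|^p).\tag{2.16}$$

Now choose $Y$ nearly optimal in Lemma 2.2, and $\varepsilon'$ small. □

**Theorem 2.2** Suppose that (A1) and (A2) hold, and consider (1.2) on all of $\mathbb R^n$.

(i) If $\kappa_\infty<0$, a method with $O(\log n)$ products finds, with probability tending to one, a vector $\hat x$ such that $F(t\hat x)\to-\infty$ as $t\to\infty$.

(ii) If $\kappa_\infty>0$, then $F_*=\min_{\rho\ge0}\kappa(\rho)$ is finite. For each $\varepsilon>0$, a method with $O(\log n)$ products returns $x$ with $F(x)\le F_*+\varepsilon$ with probability tending to one. There is $\delta>0$ such that, for large $n$, every method with at most $\delta n$ products satisfies $\mathbb P(F(x)<F_*-\varepsilon)\le e^{-\delta n}$.

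**Proof.** (i) Apply Lemmas 2.5 and 2.7 with $T\equiv\kappa_\infty$ and $4\eta<|\kappa_\infty|$. All components of $h(\hat x)$ are then negative.

(ii) Choose $Y^*\in\mathcal Y$ with $\Lambda(Y^*)>0$. By Lemma 2.2, $\kappa$ is lower semicontinuous and tends to infinity, so its minimum is attained. The upper bound follows from Theorem 2.1(i), or by returning $x=0$ if the minimizer is $\rho=0$.

For the lower bound, fix $\rho_0$ so large that the right side of (2.16), with $Y=Y^*$ and any $\varepsilon'\le\Lambda(Y^*)/2$, exceeds $F_*$ when $\|x\|^p\ge\rho_0$. By Lemma 2.2, the open sets

$$\{\rho:\ \rho\Lambda(Y)-\mathbb E[Y\beta]>F_*-\varepsilon/2\},\qquad Y\in\mathcal Y,$$

cover $[0,\rho_0]$. Take a finite subcover. Apply (2.16) to its members and to $Y^*$, with $\varepsilon'$ small enough that also $\varepsilon'(1+\rho_0)\le\varepsilon/2$. □

## 3. Explicit results

### 3.1. The sign of $\kappa_\infty$

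Let $k(u)=\mathbb E[G_+G'_+]$, where $G,G'$ are standard Gaussian with correlation $u$. By the Hermite expansion, $k$ is a power series with nonnegative coefficients, and

$$k(0)=\tfrac1{2\pi},\qquad k'(0)=\tfrac14,\qquad k(1)=k'(1)=\tfrac12 .$$

**Example 3.1** *If $l\le2$, then $\kappa_\infty<0$ for every $m\ge3$.*

Take $a_q=-\mathbb P(G>0\mid\mathcal F_q)$ and $c_q=-\frac12\sqrt{1-q^p}$. Convexity of $k'$ gives $\mathbb Ea_q^2=k'(q^p)\le(1+q^p)/4$, so (2.2) holds. By (2.6),

$$G+U=G-G_++\frac1{\sqrt{2\pi}}-\frac\pi4\sqrt{1-\frac1p}<-0.15 .$$

**Example 3.2** *If $l\ge6$, then $\kappa_\infty>0$ for every $m\ge3$.*

Take $Y=G_+$. Then $\mathbb E[YG]=\frac12$, and $\varphi=k(\xi)\xi'$ is convex, so $\theta^2=\varphi'$. With $u=q^p$ we have $\varphi'\le p^2q^{p-2}(k(u)+uk'(u))$, and

$$k(u)+uk'(u)\le\frac1{2\pi}+\frac u2+\Big(\frac12-\frac1{2\pi}\Big)u^2\le\Big(\frac25+\frac58u\Big)^2 .$$

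Hence $\int\theta\le\frac45+\frac5{12}=\frac{73}{60}$, and $\Lambda(Y)\ge\frac12-\frac{73}{60\sqrt6}>0$. By Lemma 2.1(ii), $\Lambda$ is continuous on $L^2$ and positively homogeneous. Truncating and normalizing $Y$ gives an element of $\mathcal Y$ with $\Lambda>0$.

For $Y\in\mathcal Y$ we have $r\ge1$, so Lemma 2.1(i) gives $\int\theta\ge\int\sqrt{\varphi'}\ge\int\sqrt{\xi''}$. By (2.4), $\kappa_\infty$ is therefore strictly increasing in $l$. The case $\kappa_\infty=0$, which Theorem 2.2 omits, can thus occur for at most one $l\in\{3,4,5\}$ for each $m$.

### 3.2. The threshold and the true infimum

**Proposition 3.1** Suppose that (A1) and (A2) hold. For each $l$ and all sufficiently large fixed $m$, $\inf F=-\infty$ with probability tending to one. For $l\ge6$, the finite threshold $F_*$ is then different from the true infimum.

**Proof.** Choose $\lambda=\lambda(l)$ such that $X=-(G-\lambda)_+$ satisfies $\mathbb P(X\ne0)\le1/(2l)$ and $\mathbb EX^2\le1/(6l)$. Take $q_1=1-1/p$ and a uniform grid on $[q_1,1]$. Put $X_0=0$ and, for $1\le k<K$,

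$$X_k=\mathbb E[X\mid\Gamma_1,\dots,\Gamma_k],\qquad Y^k=(X_k-X_{k-1})/\xi_k'.$$

Since $\xi_1'\ge p/3$, we have $\omega_1\le1/(2p)$. By (2.6), $\omega_k\le(q_k-q_{k-1})/2$ for $k\ge2$. So (2.10) holds, and $\hat U=X_{K-1}\to X$ in $L^2$ as $K\to\infty$.

Let $\bar h=\langle h,\mathbf 1\rangle_M$. In Algorithm 2.1 the vector $v_1$ is deterministic, and $(v_1^Tx_K)^p=q_1^{p/2}\ge\frac12$. Also $\bar h(x_K)\to\mathbb EX>-\frac12$ by Lemma 2.6. Apply Lemma 2.7 with $T\equiv\lambda$, $\eta=\frac14$ and small $\sigma$. With high probability there is a unit vector $z$ with

$$\max_j\big(h_j(z)-\bar h(z)\big)\le\lambda+2,\qquad t:=v_1^Tz\ge3^{-1/p}.$$

These conditions involve only the centered system $h-\bar h\mathbf 1$, so we may select $z$ as a function of that system.

Let $x^*$ minimize $\bar h$ on the unit sphere. For large $p$, the sphere contains $p^{n/4}$ points with pairwise inner products at most $1-1/p$ in absolute value. The covariance of $\bar h$ is $(x^Tx')^p/M$. Sudakov's inequality and Gaussian concentration therefore give $\bar h(x^*)\le-c_0\sqrt{(\ln p)/l}$ with high probability, where $c_0>0$ is absolute.

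The centered system is rotation invariant and independent of $\bar h$. Without changing the joint law, we may rotate it by a uniformly chosen orthogonal map that sends $v_1$ to $x^*$. Then $z=tx^*+\sqrt{1-t^2}\,w$, where, given $\bar h$ and $t$, the vector $w$ is uniform on the unit sphere of $(x^*)^\perp$.

For fixed $(x,t)$, the average over $w\perp x$ of $\bar h(tx+\sqrt{1-t^2}\,w)-t^p\bar h(x)$ is a centered Gaussian variable of variance $O(n^{-2})$. By (2.1) and a net argument, it is $o_P(1)$ uniformly in $(x,t)$. Concentration on the sphere then gives $\bar h(z)=t^p\bar h(x^*)+o_P(1)$. Thus

$$\max_jh_j(z)\le\lambda+2-\tfrac13c_0\sqrt{(\ln p)/l}+o_P(1).$$

For large $p$ this is negative, and $F\to-\infty$ along the ray through $z$. □

### 3.3. Tensor absolute value equations

The same argument applies to the least-squares objective. For this objective it complements the Lipschitz lower bound of [12].

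**Proposition 3.2** Suppose that (A1) and (A2) hold. Theorem 2.1 remains true when $F(x)$ is replaced by the root mean square of the $M$ numbers $(\mathcal A^ix^{m-1}-|x|-b^i)_j$, and $\kappa(\rho)$ by

$$D=\min_{U\in\mathcal U}\|\rho(G+U)-\beta\|_{L^2}.$$

In part (i), a number of products independent of $n$ suffices.

**Proof.** The terms $|x_j|$ change the root mean square by at most $\|x\|/\sqrt n$. The upper bound follows from Lemmas 2.5 and 2.6. For the lower bound, suppose $D>0$ and let $U^*$ be a minimizer. The projection inequality for convex sets and Lemma 2.1(ii) show that $Y=(\rho(G+U^*)-\beta)/D$ satisfies $\mathbb EY^2=1$ and $\rho\Lambda(Y)-\mathbb E[Y\beta]=D$. Apply Lemma 2.4 to a truncation of $Y$, and use $\langle y,h(x)-b\rangle_M\le\|y\|_M\|h(x)-b\|_M$. □

## 4. Concluding remarks

For Gaussian tensors, the best attainable value of (1.2) is the same, up to $\varepsilon$, for all budgets between $C\log n$ and $\delta n$ products. This holds on each sphere centered at the origin, and on $\mathbb R^n$ whenever $\kappa_\infty\ne0$. Within this range, no choice of conjugate gradient parameters, line search or smoothing schedule improves on Algorithm 2.2 by more than $\varepsilon$.

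The results are asymptotic, and the algorithm requires a nearly optimal control, chosen once and independently of $n$. We have not tested it numerically, and we do not know whether the method of [3] reaches the threshold. Budgets between order $n$ and order $n^{m-1}$, the cost of reading the tensors, are not covered. Finally, under (A1) the term $|x|$ does not affect the threshold. Scalings in which it does would require a different control problem.
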